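\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calM}{\mathcal{M}}

\begin{document}

\title{How Finely Must a Job Be Split for Coded Distributed Computing? Improved Designs and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded distributed computing shortens the shuffle phase of a MapReduce job by mapping each subfile on exactly $r$ of the $K$ servers. The least possible communication load is $\frac1r(1-\frac rK)$, and the standard scheme that attains it uses $\binom Kr$ subfiles. When $q=K/r$ is an integer, Konstantinidis and Ramamoorthy attain the slightly larger load $\frac1{r-1}(1-\frac rK)$ with $q^{r-1}$ subfiles.

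We extend their result to a family of $\lfloor q\rfloor$ schemes with loads between these two values, for all $2\le r<K$. We prove that the logarithm of the number of subfiles in each scheme is optimal, up to an additive $O(r^{9/10}\ln^2K)$, among one-shot (XOR) schemes that meet the same load guarantee. For $K>(r-1)^2$ we also attain their exact load with $O(rq^{r-2})$ subfiles, at the price of an unbalanced map phase. This is optimal among one-shot schemes up to a factor $O(r^3)$.

Finally, we show that no form of coding avoids exponential splitting at their load. For $r\ge8000$, every shuffle that attains it, including a nonlinear or interactive one, needs at least $K^{-1}\binom Kr^{1/140}$ subfiles.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A MapReduce job divides its input into subfiles, maps them on a cluster, and then shuffles the intermediate values to the servers that reduce them. The shuffle is often the slowest of these steps. Li, Maddah-Ali, Yu and Avestimehr \cite{LMYA} showed that mapping each subfile on $r$ of the $K$ servers lowers the communication load to $\frac1r(1-\frac rK)$, and that this load is optimal. Their scheme has one subfile for every set of $r$ servers.

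Konstantinidis and Ramamoorthy \cite{KR} observed that such fine splitting can cancel the benefit of coding in practice. Using resolvable designs, they obtained the load $\frac1{r-1}(1-\frac rK)$ with $q^{r-1}$ subfiles whenever $q=K/r$ is an integer. Their result raises three questions. Can the same load be attained with fewer subfiles? How many subfiles are needed between their load and the optimal one? Could a more elaborate shuffle remove the exponential growth altogether?

There is a large body of work around these questions. The hypercube scheme of \cite{WCJ} uses a closely related placement. The design in \cite{FLCD} removes the condition $r\mid K$, but does so by letting intermediate values have different sizes. Other constructions, such as \cite{CKSB,XXGL}, use fewer subfiles at larger loads. In the related device-to-device caching problem, \cite{ZCJ} groups the users and discards certain types of subfiles; this keeps the optimal load and saves constant or polynomial factors. On the converse side, \cite{YWYT} bounds the number of subfiles of array-based schemes that are exactly optimal. Reference \cite{CHWW} proves lower bounds for one-shot shared-link caching, including an optimality result for the shared-link counterpart \cite{YCTC,TR} of the design in \cite{KR}. These converses assume that each wanted piece is decoded from a single XOR.

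In this work we obtain three results, all for placements in which every subfile is mapped exactly $r$ times.
\begin{itemize}
\item We construct schemes that lead from the operating point of \cite{LMYA} to that of \cite{KR}. They need no divisibility between $K$ and $r$, and all intermediate values have the same size. If servers may map unequal shares of the input and $K>(r-1)^2$, we also lower the count of \cite{KR} to $O(rq^{r-2})$ at the same load.
\item We prove matching lower bounds for one-shot schemes. When $r\to\infty$ and $K$ is at most polynomial in $r$, they determine the least number of subfiles at each of our operating points up to a factor $e^{o(r)}$.
\item For large $r$ we prove an information-theoretic lower bound that holds for every shuffle. We know of no earlier exponential bound of this generality at a load above the optimum. Its proof adapts an averaging argument of Razborov \cite{Raz} from circuit complexity.
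\end{itemize}

Section \ref{sec:formulation} gives the model and the statements. The protocols are specified and analyzed in Section \ref{sec:scheme}, and the lower bounds are derived in Section \ref{sec:lower}. Section \ref{sec:results} compares the results with prior work, and Section \ref{sec:conclusions} concludes. The longer proofs of lemmas are in the Appendix.

\section{Problem Formulation}
\label{sec:formulation}

We use the model of \cite{LMYA,KR}. There are $K$ servers, $N$ subfiles and $Q$ output functions, and each server reduces $Q/K$ of the functions. Mapping a subfile yields one intermediate value of $B$ bits per function. Subfile $n$ is mapped on a set $F_n\subseteq[K]=\{1,\dots,K\}$ of exactly $r$ servers, where $2\le r<K$. The sets $F_n$ need not be distinct. We write $q=K/r$, which need not be an integer. A placement is \emph{balanced} if every server maps $N/q$ subfiles.

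Let $V_{k,n}$ be the bundle of intermediate values of subfile $n$ that server $k$ reduces. Its size, $QB/K$ bits, is our unit of length. The set of \emph{demands} is
\[
\Omega=\{(k,n):k\notin F_n\},\qquad |\Omega|=N(K-r).
\]
The shuffle consists of broadcasts of fixed lengths. Whatever the intermediate values are, each server $k$ must recover all $V_{k,n}$ from these broadcasts and its own map outputs. In the constructions we assume that $r(r-1)$ divides $B$.

\begin{definition}
The \emph{communication load} $L$ is the total length of the broadcasts, in units, divided by $NK$.
\end{definition}

\begin{definition}
A scheme is \emph{one-shot} if the demanded bundles are cut into pieces, of arbitrary lengths, and each piece occurs in exactly one transmission. A transmission is the XOR of equally long pieces wanted by distinct \emph{receivers}. The subfile of each piece must be mapped by the sender and by all the other receivers.
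\end{definition}

The schemes of \cite{LMYA,KR} are one-shot. The next example shows that the number of subfiles in \cite{KR} is not the least possible.

\begin{example}
Let $K=9$ and $r=3$, for which \cite{KR} gives $L=1/3$ and $N=9$. Name the servers $s,u_1,\dots,u_4,v_1,\dots,v_4$. Take $N=4$ and $F_i=\{s,u_i,v_i\}$. For every ordered pair $i\ne j$, server $s$ sends $V_{u_i,j}\oplus V_{v_j,i}$. Each of $u_i$ and $v_j$ knows the term meant for the other. These $12$ transmissions serve all $24$ demands, so $L=12/36=1/3$. The cost is that $s$ maps the whole input.
\end{example}

To state our results, define for $1\le a\le q$
\begin{align}
L(a)&=\frac1r\Big(1-\frac rK\Big)+\frac{a-1}{K(r-1)},\label{eq:La}\\
\Gamma(q,a)&=\int_0^1\ln\frac{q-at}{1-t}\,dt=\frac{q\ln q-(q-a)\ln(q-a)}{a},
\end{align}
with $0\ln0=0$. Then $L(1)$ is the optimal load, while $L(q)=\frac1{r-1}(1-\frac rK)$ is the load of \cite{KR} and $\Gamma(q,q)=\ln q$.

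\begin{theorem}
\label{thm:ach}
Let $2\le r<K$.
\begin{enumerate}
\item[(i)] For every integer $1\le a\le q$ there is a one-shot scheme with $L\le L(a)$ and $N\le a^r\binom{\lceil K/a\rceil}{r}$. It is balanced if $a\mid K$. In all cases there is a balanced one-shot scheme with $L\le L(a)$ and $N\le6K^3e^{r\Gamma(q,a)}$.
\item[(ii)] If $K=(r-1)b+c$ with integers $1\le c\le b$, there is a one-shot scheme with $L=L(q)$ and $N=cb^{r-2}$. Its busiest servers map a fraction $1/c$ of the input. If $K>(r-1)^2$, one can choose $b,c$ so that $N\le e(r-1)q^{r-2}$. This choice gives $N<q^{r-1}$ whenever $q\ge r$ is an integer.
\end{enumerate}
\end{theorem}

The result of \cite{KR} is the case $b=c=q$ of part (ii).

\begin{theorem}
\label{thm:oneshot}
There is an absolute constant $C$ such that the following hold for all $2\le r<K$ and every one-shot scheme, balanced or not.
\begin{enumerate}
\item[(i)] If $L\le L(a)$ for a real number $a\in[1,q]$, then $\ln N\ge r\Gamma(q,a)-Cr^{9/10}\ln^2K$.
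\item[(ii)] If $L\le L(q)$, then $N\ge q^{r-2}/(er(r+1))$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:general}
Let $\theta\ge0$, $r+1\ge4000(\theta+1)$ and $K>r$. Every scheme with $L\le\frac1{r-\theta}(1-\frac rK)$ satisfies
\[
N\ge\frac1K\binom Kr^{1/(70(\theta+1))}.
\]
This holds even if the broadcast is an arbitrary function of all the intermediate values.
\end{theorem}

\section{Improved Schemes from Partial Transversals}
\label{sec:scheme}

\subsection{Primer on partial transversals}

Fix a positive integer $a$. Partition the servers into $\lceil K/a\rceil$ \emph{classes}, all of size $a$ except the last, which may be smaller. Two distinct servers in one class are \emph{classmates}.

\begin{definition}
A set of $g$ servers is a \emph{$g$-transversal} if it contains no two classmates.
\end{definition}

For $a=1$ every $r$-set is an $r$-transversal, which is the placement of \cite{LMYA}. For $a=q$ the classes play the role of the parallel classes of \cite{KR}. Between these cases an $r$-transversal misses some classes, and we will serve the servers in those classes at the full coding gain $r$. The following count is proved in the Appendix.

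\begin{lemma}
\label{lem:count}
For $a\le q$, the number of $r$-transversals is positive and at most $a^r\binom{\lceil K/a\rceil}r\le2eK^2e^{r\Gamma(q,a)}$.
\end{lemma}

\subsection{From transversals to protocol specification}

The shuffle is built from one operation. Its first case is the exchange used in \cite{LMYA,KR}. The idea of choosing the senders according to the type of the group appears in \cite{ZCJ}.

\begin{lemma}
\label{lem:exchange}
Let $G$ be a set of $g\ge2$ servers. Suppose that all its members, or all but one, have one designated demand each, and that the subfile of each such demand is mapped by all the other members. Then these demands can be served by one-shot transmissions at a cost of $1/(g-1)$ units per demand.
\end{lemma}

\begin{proof}
If all members have a demand, cut each bundle into $g-1$ equal pieces, labeled by the other members. Each member sends the XOR of the pieces that carry its label. If one member has no demand, it sends the XOR of the $g-1$ bundles. In both cases every transmission has $g-1$ receivers.
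\end{proof}

Algorithm \ref{alg:main} specifies the protocol for Theorem \ref{thm:ach}(i). We identify a subfile with the set of servers that map it, and we list the classmates of each server $k$ as $k^{(1)},k^{(2)},\dots$.

\begin{algorithm}[t]
\caption{Transversal protocol with class size $a\le q$}
\label{alg:main}
\begin{algorithmic}[1]
\State Create one subfile for each $r$-transversal, and map it on the members of that transversal.
\For{each $(r+1)$-transversal $G$}
\State Apply Lemma \ref{lem:exchange} to the demands $(k,G\setminus\{k\})$, $k\in G$.
\EndFor
\For{each $r$-transversal $G$ and each $i\in[a-1]$}
\State Apply Lemma \ref{lem:exchange} to the demands $(k,(G\setminus\{k\})\cup\{k^{(i)}\})$, for those $k\in G$ with at least $i$ classmates.
\EndFor
\State Reduce on every server.
\end{algorithmic}
\end{algorithm}

For Theorem \ref{thm:ach}(ii) we combine the parity check of \cite{KR} with one short class. Take $r-1$ classes of size $b$, each labeled by $\mathbb Z_b$, and a last class of size $c$, labeled by $\{0,\dots,c-1\}\subseteq\mathbb Z_b$. The subfiles are the $r$-transversals whose labels sum to zero. For every $r$-transversal $G$ with nonzero sum, and every $k\in G$, designate the demand $(k,F)$ with $F\supset G\setminus\{k\}$, if such a subfile $F$ exists. Then apply Lemma \ref{lem:exchange} to $G$. In the extreme case $c=1$, this is the shared-link scheme of \cite{YCTC,TR} with one server acting as the transmitter.

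\subsection{Correctness and communication load}

\begin{proof}[Proof of Theorem \ref{thm:ach}]
(i) Only the last class can be short, so at most one member of $G$ lacks a demand in Step 6. Hence Lemma \ref{lem:exchange} applies in both loops.

Consider a demand $(k,F)$. If $F$ contains no classmate of $k$, the demand is served once, in Step 3 with $G=F\cup\{k\}$, at cost $1/r$. Otherwise $F$ contains exactly one classmate $k^{(i)}$. The demand is then served once, in Step 6 with this $i$ and $G=(F\setminus\{k^{(i)}\})\cup\{k\}$, at cost $1/(r-1)$. Each subfile has at most $r(a-1)$ demands of the second kind. Therefore
\[
KL\le\frac{K-r}r+r(a-1)\Big(\frac1{r-1}-\frac1r\Big)=KL(a).
\]
If $a\mid K$, the placement is balanced by symmetry. In general, divide the input into $K$ equal parts and run the protocol on each part with a different cyclic shift of the servers. This balances the placement, preserves $L$, and multiplies $N$ by $K$. Lemma \ref{lem:count} gives the bounds on $N$.

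(ii) The label in the first class is determined by the other labels, so $N=cb^{r-2}$. Each server of the last class maps $N/c$ subfiles, and no server maps more.

Let $G$ have nonzero sum. If $k\in G$ lies in one of the first $r-1$ classes, exactly one subfile contains $G\setminus\{k\}$. If $k$ lies in the last class, at most one does. Such a subfile does not contain $k$, because $G$ is not a subfile. Thus Lemma \ref{lem:exchange} applies. Conversely, a demand $(k,F)$ is designated in exactly one group, obtained from $F$ by putting $k$ in place of its classmate. Every demand costs $1/(r-1)$, so $L=L(q)$.

Finally, take $b=\lfloor(K-1)/(r-1)\rfloor$, so that $1\le c\le r-1$. If $K>(r-1)^2$, then $c\le b$ and
\[
N\le(r-1)\Big(\frac{K}{r-1}\Big)^{r-2}\le e(r-1)q^{r-2}.
\]
If $q\ge r$ is an integer, then $b\ge q+1$. The $r-1$ factors of $cb^{r-2}$ then sum to $K-b<(r-1)q$, and the AM--GM inequality gives $N<q^{r-1}$.
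\end{proof}

\section{Lower Bounds on the Number of Subfiles}
\label{sec:lower}

In this section $A+k$ and $A-k$ stand for $A\cup\{k\}$ and $A\setminus\{k\}$.

\subsection{One-shot shuffles}

The idea is to reveal the servers of a subfile in random order, as in the entropy proof of Bregman's theorem \cite{Rad}. A small load forces each revealed server to carry much information, while the total information is at most $\ln N$.

Let transmission $\tau$ have length $y_\tau$ and receiver set $R_\tau$, and let $G_\tau$ consist of $R_\tau$ and the sender. Write $(\tau,k)\to n$ if $k\in R_\tau$ and its piece comes from subfile $n$. In that case $G_\tau-k\subseteq F_n$, and $F_n$ has exactly
\[
x_\tau=r-|R_\tau|\ge0
\]
further elements. We have $\sum_\tau y_\tau=NKL$ and $\sum_\tau y_\tau|R_\tau|=N(K-r)$. If $L\le L(a)$, these identities and \eqref{eq:La} give $\sum_\tau y_\tau x_\tau\le Nr(a-1)/(r-1)$. Since $|R_\tau|\le r-1$ whenever $x_\tau>0$,
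\begin{equation}
\label{eq:budget}
\sum_\tau y_\tau|R_\tau|x_\tau\le Nr(a-1).
\end{equation}

Let $f:2^{[K]}\to(0,1]$ be nonincreasing with $f(\emptyset)=1$, and put $\psi=-\ln f$. For $H\subseteq[K]$, let $H_t$ keep each element of $H$ independently with probability $t$. For $k\in H$ define
\[
\phi_H(t)=\E\psi(H_t),\qquad d_{H,k}(t)=\E\big[\psi((H-k)_t+k)-\psi((H-k)_t)\big]\ge0.
\]
Then $\phi_H(0)=0$ and $\phi_H(1)=\psi(H)$. Differentiating in one coordinate at a time gives $\phi_H'=\sum_{k\in H}d_{H,k}$.

\begin{lemma}
\label{lem:thin}
Suppose that every set $A$ contained in some $F_n$ satisfies
\begin{equation}
\label{eq:kernel}
\sum_{k\notin A}\frac{f(A+k)}{f(A)}\le r-|A|+\gamma .
\end{equation}
Then for every $n$ and $0<t<1$,
\begin{equation}
\label{eq:thin}
(1-t)\sum_{k\in F_n}e^{-d_{F_n,k}(t)}+\sum_{(\tau,k)\to n}y_\tau(1-t)^{x_\tau}e^{-d_{G_\tau,k}(t)}\le r(1-t)+\gamma .
\end{equation}
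\end{lemma}

\begin{proof}
Average \eqref{eq:kernel} over $A=(F_n)_t$. A server $k\in F_n$ is outside $A$ with probability $1-t$, and given this event $A$ is distributed as $(F_n-k)_t$. For $k\notin F_n$, divide its term among the transmissions with $(\tau,k)\to n$, using the weights $y_\tau$, which sum to one. In the part belonging to $\tau$, keep only the event $A\subseteq G_\tau-k$. This event has probability $(1-t)^{x_\tau}$, and given it $A$ is distributed as $(G_\tau-k)_t$. Now apply Jensen's inequality to each conditional expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oneshot}(ii)]
Take
\[
f(A)=\max\Big\{\frac{|\{n:A\subseteq F_n\}|}{N},\frac1{NK}\Big\}.
\]
If $A$ lies in some $F_n$, then $f(A)\ge1/N$ and $\sum_{k\notin A}f(A+k)\le(r-|A|)f(A)+1/N$. So \eqref{eq:kernel} holds with $\gamma=1$.

Sum \eqref{eq:thin} over $n$. Give weight $1$ to each term of the first sum and weight $y_\tau$ to each term of the second; the total weight is $NK$. By \eqref{eq:budget} with $a=q$, the weighted mean of the exponents of $1-t$ is at most $1$. By Jensen's inequality, the weighted mean $\bar d(t)$ of the quantities $d$ therefore satisfies
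\[
\bar d(t)\ge\ln q-\ln\Big(1+\frac1{r(1-t)}\Big).
\]
The last logarithm has integral $\ln(1+\frac1r)+\frac1r\ln(r+1)\le\frac1r\ln(e(r+1))$ over $[0,1]$. On the other hand, $\psi\le\ln(NK)$ gives
\[
\int_0^1\bar d(t)\,dt\le\frac{N+\sum_\tau y_\tau}{NK}\ln(NK)=\Big(\frac1K+L\Big)\ln(NK)\le\frac{\ln(NK)}{r-1}.
\]
Hence $NK\ge q^{r-1}/(e(r+1))$, which is the claim.
\end{proof}

For intermediate values of $a$, averaging over all subfiles loses too much. We instead find a single subfile that reveals information at the required rate at all times.

\begin{proof}[Proof of Theorem \ref{thm:oneshot}(i)]
Put $M=\lfloor(r/(1000\ln K))^{1/10}\rfloor$. Since $\Gamma(q,a)\le\ln q+1\le2\ln K$, the claim is trivial if $\ln N>2r\ln K$. It is also trivial if $M<2$, once $C$ is large. Assume that neither holds.

Let $\Lambda=3M\ln K$ and
\[
f(A)=\frac1N\sum_ne^{-\Lambda|A\setminus F_n|}.
\]
Then $\psi(F_n)\le\ln N$, and adding one server to $A$ changes $\psi(A)$ by at most $\Lambda$.

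We check \eqref{eq:kernel}. Let $A$ lie in some $F_n$, and let $p_n=e^{-\Lambda|A\setminus F_n|}/Z$ be the associated probability distribution, so that $Z\ge1$. Put $\bar u=\sum_np_n|A\setminus F_n|$. The entropy of $p$ is $\ln Z+\Lambda\bar u$ and is at most $\ln N$, so $\bar u\le2r/(3M)$. Consequently
\[
\sum_{k\notin A}\frac{f(A+k)}{f(A)}\le\sum_np_n|F_n\setminus A|+Ke^{-\Lambda}\le r-|A|+\bar u+1 .
\]
As $3M\le r$, condition \eqref{eq:kernel} holds with $\gamma=r/M$.

Write $t_j=j/M$, and for $1\le j\le M-1$ define
\[
\delta_j(H)=\frac Mr\big(\phi_H(t_j)-\phi_H(t_{j-1})\big),\qquad z_j=\frac{1-t_j+2/M}{q-at_j}.
\]
The next lemma is proved in the Appendix.

\begin{lemma}
\label{lem:window}
Some subfile $n$ satisfies $\delta_j(F_n)>\ln(1/z_j)-3/M$ for all $1\le j\le M-1$.
\end{lemma}

For this subfile,
\[
\ln N\ge\phi_{F_n}(1)\ge\frac rM\sum_{j=1}^{M-1}\Big(\ln\frac1{z_j}-\frac3M\Big).
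\]
By monotonicity of the integrands,
\begin{align*}
\frac1M\sum_{j=1}^{M-1}\ln(q-at_j)&\ge\int_0^1\ln(q-at)\,dt-\frac{\ln q}M,\\
\frac1M\sum_{j=1}^{M-1}\ln\Big(1-t_j+\frac2M\Big)&\le\int_{3/M}^{1+2/M}\ln u\,du=-1+O\Big(\frac{\ln M}M\Big).
\end{align*}
Thus $\ln N\ge r\Gamma(q,a)-O(r\ln K/M)$, and $r\ln K/M=O(r^{9/10}\ln^2K)$.
\end{proof}

\subsection{Arbitrary shuffles}

A general shuffle has no multicast groups, so we work with its entropy. Set the bundles that are not demanded to zero, and let the demanded ones be independent and uniform. Let $X$ be the entire broadcast. Measuring entropy in units of one bundle, define
\[
\rho(D)=H(X\mid V_{\Omega\setminus D})\quad(D\subseteq\Omega),\qquad S=\rho(\Omega)=H(X)\le NKL.
\]
For a demand $\omega=(k,n)$, let $T(\omega)=F_n+k$, a set of $r+1$ servers. Let $n_j$ be the number of demands of server $j$. For an ordering $\pi$ of the servers, let $\calB_\pi$ be the set of demands $(k,n)$ such that $k$ precedes every member of $F_n$.

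\begin{lemma}
\label{lem:rho}
The function $\rho$ is nondecreasing and submodular, and $\rho(\emptyset)=0$. Moreover:
\begin{enumerate}
\item[(a)] $\rho(\{\omega:j\notin T(\omega)\})\le S-n_j$ for every server $j$;
\item[(b)] $\rho(D)\ge|D\cap\calB_\pi|$ for all $D$ and $\pi$;
\item[(c)] if a random set $D$ contains each demand with probability $p$, then $\E\rho(D)\ge pS$.
\end{enumerate}
\end{lemma}

These facts are standard; part (b) is the acyclic bound of index coding \cite{BBJK}. For $g:\Omega\to\mathbb Z_{\ge0}$, put
\[
\Phi(g)=\sum_{w\ge0}\big(S-\rho(\{g\le w\})\big).
\]
The main tool is the following lemma. Razborov \cite{Raz} bounded submodular complexity measures by building a random Boolean function one variable at a time. We use his induction, with an added counting term that makes negated variables unnecessary. Both lemmas are proved in the Appendix.

\begin{lemma}
\label{lem:noise}
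Let $I\subseteq[K]$, let $h:2^I\to\{0,1\}$ be uniformly random, and put $g_h(\omega)=|T(\omega)\cap I|+h(T(\omega)\cap I)$. Then
\[
\E\Phi(g_h)\ge\frac S2+\sum_{j\in I}n_j .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We first assign weights to the subsets of a set $I$ of servers; these weights stand in for the missing multicast groups. We then show that, for a suitable $I$, many weighted sets differ from a set $F_n\cap I$ by one server. An entropy inequality turns this into a bound on $N$.

\emph{Step 1: the weights.} Fix $I\subseteq[K]$. Call $T(\omega)\cap I$ the \emph{type} of $\omega$, let $\ell(\omega)$ be its size, and let $\Omega_{<w}=\{\ell<w\}$. For a family $\calA\subseteq2^I$, let $\Omega_w(\calA)$ be the set of demands whose type has size $w$ and lies in $\calA$. Define
\[
\rho^*(\calA)=\sum_{w\ge0}\big(\rho(\Omega_{<w}\cup\Omega_w(\calA))-\rho(\Omega_{<w})\big).
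\]
This function is nondecreasing and submodular, with $\rho^*(\emptyset)=0$ and $\rho^*(2^I)=S$.

Let $\calM=h^{-1}(0)$ for a uniformly random $h$. Then $\{g_h\le w\}=\Omega_{<w}\cup\Omega_w(\calM)$, so $\rho^*(\calM)=S+\Phi(\ell)-\Phi(g_h)$. For $\sigma\subseteq I$, set
\[
m(\sigma)=\E_h\big[\rho^*(\calM\cup\{\sigma\})-\rho^*(\calM)\big]=\E_h\big[\rho^*(\calM)-\rho^*(\calM\setminus\{\sigma\})\big].
\]
The two expressions agree because $\sigma$ belongs to $\calM$ with probability $1/2$, independently of the other sets. By submodularity, the second expression gives $\sum_\sigma m(\sigma)\le\E_h\rho^*(\calM)\le S$. The first expression, submodularity and Lemma \ref{lem:noise} give, for every $\calA$,
\begin{equation}
\label{eq:dom}
\rho^*(\calA)-\sum_{\sigma\in\calA}m(\sigma)\le\E_h\rho^*(\calM)\le\frac S2+\Phi(\ell)-\sum_{j\in I}n_j .
\end{equation}
Note that $m(\sigma)=0$ unless $\sigma$ is the type of some demand.

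\emph{Step 2: the choice of $I$.} Put
\[
t=\frac1{4(\theta+1)},\qquad\lambda=t(r+1)\ge1000,\qquad S_0=\frac{|\Omega|}{r+1}.
\]
Give the servers independent uniform labels in $[0,1]$. Let $\pi$ order them by increasing label, and let $I$ consist of those with label at most $t$. For each demand $\omega$, the size $\ell(\omega)$ is distributed as $Y\sim\mathrm{Bin}(r+1,t)$. The event $\omega\in\calB_\pi$ has probability $1/(r+1)$ and is independent of $\ell(\omega)$, by symmetry among the members of $T(\omega)$. In particular $S_0=\E|\calB_\pi|\le S$ by Lemma \ref{lem:rho}(b). The assumption on the load gives $S\le|\Omega|/(r-\theta)$. Hence
\begin{equation}
\label{eq:gap}
0\le S-S_0\le\frac{\theta+1}{r+1}S=\frac S{4\lambda}.
\end{equation}

Let $\beta(\sigma)$ be the number of demands of type $\sigma$ in $\calB_\pi$, and put
\[
W=\lfloor5\lambda/4\rfloor,\qquad\Delta=\sum_{|\sigma|\le W}\max\{\beta(\sigma)-m(\sigma),0\}.
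\]
Take $\calA=\{\sigma:|\sigma|\le W,\ \beta(\sigma)>m(\sigma)\}$. Lemma \ref{lem:rho}(b) gives
\[
\rho^*(\calA)\ge\sum_{\sigma\in\calA}\beta(\sigma)+\sum_{w=1}^W\big(|\calB_\pi\cap\Omega_{<w}|-\rho(\Omega_{<w})\big).
\]
Substituting this and $\Phi(\ell)=\sum_{w\ge1}(S-\rho(\Omega_{<w}))$ into \eqref{eq:dom}, we get
\[
\Delta\le\frac S2-\sum_{j\in I}n_j+\sum_{w=1}^W\big(S-|\calB_\pi\cap\Omega_{<w}|\big)+\sum_{w>W}\big(S-\rho(\Omega_{<w})\big).
\]
Now average over the labels. We have $\E\sum_{j\in I}n_j=\lambda S_0$. A term with $w\le W$ has mean $S-S_0+S_0\Pr(Y\ge w)$. By Lemma \ref{lem:rho}(c), a term with $w>W$ has mean at most $S\Pr(Y\ge w)$. Since $\sum_{w\ge1}\Pr(Y\ge w)=\lambda$, it follows that
\[
\E\Delta\le\frac S2+(S-S_0)\,\E\max\{W,Y\}\le0.825\,S.
\]
The last step uses \eqref{eq:gap} and $\E\max\{W,Y\}\le5\lambda/4+\sqrt\lambda\le1.3\lambda$. On the other hand, by Chebyshev's inequality,
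\[
\E\sum_{3\lambda/4\le|\sigma|\le W}\beta(\sigma)=S_0\Pr\big(|Y-\lambda|\le\lambda/4\big)\ge\Big(1-\frac1{4\lambda}\Big)\Big(1-\frac{16}\lambda\Big)S\ge0.983\,S.
\]
Subtracting the two bounds gives
\[
\E\sum_{|\sigma|\ge3\lambda/4}\min\{\beta(\sigma),m(\sigma)\}\ge0.158\,S.
\]

Let $N_I(\sigma)=|\{n:F_n\cap I=\sigma\}|$. The set $I$ is an initial segment of $\pi$. So for $\sigma\neq\emptyset$ we have $\beta(\sigma)=N_I(\sigma-k)$, where $k$ is the first member of $\sigma$. Given $I$, this member is uniform in $\sigma$ and the weights $m$ are fixed. Therefore some $I$ satisfies
\begin{equation}
\label{eq:edges}
\sum_{\sigma\subseteq I}\sum_{k\in\sigma}\min\{N_I(\sigma-k),m(\sigma)\}\ge\frac{3\lambda}4\cdot0.158\,S\ge0.118\,\lambda S.
\end{equation}

\emph{Step 3: counting.} Fix such an $I$. The function $N_I/(2N)+m/(2S)$ has total mass at most $1$. Scale it up to a probability distribution $\nu$ on $2^I$. The support of $\nu$ has at most $N+|\Omega|\le NK$ elements.

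Let $\mu=r/K$. Since $S_0\le S$, both $N(1-\mu)$ and $S\mu$ are at most $S(r+1)/K$. So \eqref{eq:edges} implies
\[
\sum_{\sigma}\sum_{k\in\sigma}\min\Big\{\frac{\nu(\sigma-k)}{1-\mu},\frac{\nu(\sigma)}\mu\Big\}\ge0.059\,tK\ge\frac K{70(\theta+1)}.
\]
Let $H_b$ be the binary entropy function in nats, and put $J(u,v)=(u+v)H_b(v/(u+v))$, with $J(0,0)=0$. The function $J$ is homogeneous of degree one and nondecreasing in each argument. Hence $J(u,v)\ge H_b(\mu)\min\{u/(1-\mu),v/\mu\}$. If $\xi\in\{0,1\}^I$ is the indicator vector of a set drawn from $\nu$, then, in nats,
\[
\ln(NK)\ge H(\xi)\ge\sum_{k\in I}H(\xi_k\mid\xi_{I-k})=\sum_\sigma\sum_{k\in\sigma}J\big(\nu(\sigma-k),\nu(\sigma)\big)\ge\frac{KH_b(\mu)}{70(\theta+1)}.
\]
The theorem follows because $\binom Kr\le e^{KH_b(\mu)}$.
\end{proof}

\section{Results and Discussion}
\label{sec:results}

\subsection{Comparison with prior work}

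Combining the three theorems gives the following.

\begin{corollary}
\label{cor:main}
Let $2\le r<K$.
\begin{enumerate}
\item[(a)] For every integer $1\le a\le q$, the least $N$ among one-shot schemes with $L\le L(a)$ satisfies
\[
\ln N=r\Gamma(q,a)+O(r^{9/10}\ln^2K),
\]
whether or not balance is required.
\item[(b)] If $r\mid K$ or $K>(r-1)^2$, the least $N$ among one-shot schemes with $L\le L(q)$, not necessarily balanced, lies between $q^{r-2}/(er(r+1))$ and $erq^{r-2}$.
\item[(c)] If $8000\le r\le K/2$, the least $N$ among all schemes with $L\le L(q)$ lies between $q^{r/280}$ and $(eq)^r$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorems \ref{thm:ach}(i) and \ref{thm:oneshot}(i). Part (b) follows from Theorems \ref{thm:ach}(ii) and \ref{thm:oneshot}(ii); if $r\mid K$ and $K\le(r-1)^2$, take $b=c=q$ and use $q<r$. For (c), Theorem \ref{thm:general} with $\theta=1$ gives $N\ge q^{r/140}/K$, and $K\le q^{1+\log_2r}\le q^{r/280}$. The upper bound is $\binom Kr\le(eq)^r$.
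\end{proof}

A load strictly between $L(1)$ and $L(q)$ can also be reached by running the schemes of \cite{LMYA} and \cite{KR} on separate parts of the input. That still requires at least $\binom Kr$ subfiles. For fixed $q$ and $a>1$, Algorithm \ref{alg:main} needs exponentially fewer. For example, let $q=4$ and $r\to\infty$. The least numbers of subfiles of one-shot schemes at the loads $L(1),L(2),L(3),L(4)$ are, up to factors $e^{o(r)}$,
\[
(256/27)^r,\qquad8^r,\qquad256^{r/3},\qquad4^r,
\]
with bases about $9.48$, $8$, $6.35$ and $4$. Table \ref{tab:compare} gives exact values for a setting used in the experiments of \cite{KR}.

\begin{table}[t]
\centering
\caption{Schemes for $K=16$ servers and $r=4$}
\label{tab:compare}
\begin{tabular}{|l|c|c|c|}
\hline
Scheme&Load&Subfiles&Largest share mapped by a server\\
\hline
Li et al.\ \cite{LMYA}&$3/16$&1820&$1/4$\\
Theorem \ref{thm:ach}(i), $a=2$&$5/24$&1120&$1/4$\\
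Resolvable design \cite{KR}&$1/4$&64&$1/4$\\
Theorem \ref{thm:ach}(ii), $b=5$, $c=1$&$1/4$&25&$1$\\
\hline
\end{tabular}
\end{table}

\subsection{Discussion}

The saving in Theorem \ref{thm:ach}(ii) leaves the total map work unchanged but concentrates part of it on a few servers. It is therefore most relevant when the shuffle dominates the running time or some servers are faster than others. We have not measured running times. For balanced placements we do not improve on $q^{r-1}$ at the load $L(q)$. Theorem \ref{thm:oneshot}(ii) shows that no one-shot scheme can improve on it by more than a factor $eK(r+1)$.

Theorem \ref{thm:general} limits what any other coding technique can offer. For $r\le K/2$ and large $r$, it shows that the exponent in \cite{KR} is optimal up to an absolute constant. It also shows that, for fixed $q\ge2$ and $r\to\infty$, a scheme with polynomially many subfiles has coding gain at most $r-\Omega(r/\ln r)$. Here the coding gain is $(1-r/K)/L$. We have not optimized the constants $70$ and $4000$.

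\section{Conclusions}
\label{sec:conclusions}

Placements based on partial transversals connect the optimal-load scheme to the resolvable design scheme. Among one-shot schemes, they attain the optimal exponent of the number of subfiles at each load $L(a)$ with integer $a$, when $r\to\infty$ and $K$ is at most polynomial in $r$. An entropy argument shows that, for large $r\le K/2$, exponentially many subfiles remain necessary at these loads under arbitrary coding. The exact exponent is still open for non-integer $a$ and for shuffles that are not one-shot.

\appendix

\subsection*{Proof of Lemma \ref{lem:count}}

There are $p=\lceil K/a\rceil\ge r$ nonempty classes, so the number of $r$-transversals is positive and at most $a^r\binom pr$. Since $ap\le K+a\le2K$,
\[
a^r\binom pr\le\frac{2K^2}{r!}\prod_{i=1}^{r-2}(K-ai).
\]
The logarithm of the product is at most $\int_0^{r-2}\ln(K-ax)\,dx$. As $K-ax\ge r-x$ on $[0,r]$, we have $\int_{r-2}^r\ln(K-ax)\,dx\ge2\ln2-2>-1$. Also $\ln r!\ge\int_0^r\ln(r-x)\,dx$. Hence
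\[
\ln\Big(a^r\binom pr\Big)\le\ln(2K^2)+1+\int_0^r\ln\frac{K-ax}{r-x}\,dx=\ln(2eK^2)+r\Gamma(q,a).
\]
This proves the lemma.\hfill$\square$

\subsection*{Proof of Lemma \ref{lem:window}}

Recall that $M\ge2$ and $M^{10}\ln K\le r/1000$. Put $s_j(H)=\delta_j(H)+\ln z_j$, and suppose that every subfile has some $j$ with $s_j(F_n)\le-3/M$. For a threshold $u\in[2/M,3/M]$, let the \emph{color} of subfile $n$ be the least $j$ with $s_j(F_n)\le-u$.

\emph{Most transmissions serve a single color.} One server changes $\psi$ by at most $\Lambda$, so
\[
|s_j(H)-s_j(H')|\le\frac{2M\Lambda}r|H\triangle H'|.
\]
If $(\tau,k)\to n$, then $|G_\tau\triangle F_n|=x_\tau+1$. If also $x_\tau\le8M^3$, then
\[
|s_j(G_\tau)-s_j(F_n)|\le\kappa:=\frac{54M^5\ln K}{r}\le\frac{0.054}{M^5}.
\]
Call $\tau$ \emph{good} if $x_\tau\le8M^3$ and $|s_j(G_\tau)+u|>\kappa$ for all $j$, and \emph{bad} otherwise. All subfiles served by a good $\tau$ have the same color $j$, and $s_j(G_\tau)\le-u$. We call $j$ the color of $\tau$.

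Give $\tau$ the weight $y_\tau|R_\tau|$; the total weight is at most $NK$. By \eqref{eq:budget}, the transmissions with $x_\tau>8M^3$ have weight at most $NK/(8M^3)$. If $u$ is uniform in its interval, a given $\tau$ fails the second condition with probability at most $2\kappa M^2\le1/(8M^3)$. So we can fix $u$ such that the bad transmissions have weight at most $NK/(4M^3)$.

\emph{The inequality for one color.} Fix $j$, and let $\langle\cdot\rangle$ denote the average over $t\in[t_{j-1},t_j]$. Then $\sum_{k\in H}\langle d_{H,k}\rangle=r\delta_j(H)$. For a subfile of color $j$, Jensen's inequality gives
\[
\sum_{k\in F_n}\langle e^{-d_{F_n,k}}\rangle\ge re^{-\delta_j(F_n)}\ge rz_je^{1/M}.
\]
For a good $\tau$ of color $j$, we have $|R_\tau|\ge r/2$ and
\[
0\le\delta_j(G_\tau)\le\ln(1/z_j)-2/M\le\ln(qM)\le\ln K.
\]
Therefore
\[
\frac{r\delta_j(G_\tau)}{|R_\tau|}\le\delta_j(G_\tau)+\frac{16M^3\ln K}r\le\ln\frac1{z_j}-\frac1M .
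\]
Since the term $d_{G_\tau,k}$ of the sender is nonnegative, Jensen's inequality gives
\[
\sum_{k\in R_\tau}\langle e^{-d_{G_\tau,k}}\rangle\ge|R_\tau|z_je^{1/M}.
\]

Let $N_j$ be the number of subfiles of color $j$. Sum \eqref{eq:thin} over them, discard the bad transmissions, and average over $t\in[t_{j-1},t_j]$. On this interval $1-t\ge1-t_j$, and the right side of \eqref{eq:thin} is at most $r(1-t_j+2/M)=z_j(K-art_j)$. We obtain
\[
N_jr(1-t_j)+\sum_{\tau\text{ good, color }j}y_\tau|R_\tau|(1-t_j)^{x_\tau}\le e^{-1/M}N_j(K-art_j).
\]
Let $\alpha_j$ be the total length of the pieces that come from subfiles of color $j$ and occur in bad transmissions. The good transmissions of color $j$ then have weight $N_j(K-r)-\alpha_j$. Let $\zeta_j$ be the sum of $y_\tau|R_\tau|x_\tau$ over these good transmissions. Using $(1-t_j)^{x}\ge1-t_jx$ for integers $x\ge0$ and rearranging, we get
\[
(1-e^{-1/M})N_j(K-art_j)\le\alpha_j+t_j\big(\zeta_j-N_jr(a-1)\big).
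\]
The left side is at least $N_jK/(2M^2)$, because $K-art_j\ge K(1-t_j)\ge K/M$. Dividing by $t_j\in[1/M,1]$ gives
\[
\frac{N_jK}{2M^2}\le M\alpha_j+\zeta_j-N_jr(a-1).
\]

Now sum over $j$. We have $\sum_j\alpha_j\le NK/(4M^3)$ by the choice of $u$, and $\sum_j\zeta_j\le Nr(a-1)$ by \eqref{eq:budget}. This yields $NK/(2M^2)\le NK/(4M^2)$, a contradiction.\hfill$\square$

\subsection*{Proof of Lemma \ref{lem:rho}}

Monotonicity is clear, and $\rho(\emptyset)=0$ because $X$ is a function of $V_\Omega$. We have $\rho(D)=H(X,V_{\Omega\setminus D})-|\Omega\setminus D|$. The first term is submodular in $D$ and the second is modular.

(a) Let $A_j$ be the bundles demanded by server $j$, and let $Z_j$ be the demanded bundles of the subfiles that it maps. Together they correspond to the demands with $j\in T(\omega)$. Since $X$ and $Z_j$ determine $A_j$,
\[
S-\rho(\{\omega:j\notin T(\omega)\})=I(X;A_j,Z_j)\ge I(X;A_j\mid Z_j)=n_j.
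\]

(b) Let $D'=D\cap\calB_\pi$. Given $X$ and $V_{\Omega\setminus D'}$, run the decoders in the order $\pi$. If server $j$ uses a bundle $V_{k,n}$ with $(k,n)\in D'$ as side information, then $j\in F_n$. So $k$ precedes $j$, and that bundle has already been decoded. Thus all of $V_{D'}$ is recovered, and $\rho(D)\ge\rho(D')=I(X;V_{D'}\mid V_{\Omega\setminus D'})=|D'|$.

(c) Enumerate $\Omega$ as $\omega_1,\omega_2,\dots$ and put $c_i=\rho(\{\omega_1,\dots,\omega_i\})-\rho(\{\omega_1,\dots,\omega_{i-1}\})$. Then $\sum_ic_i=S$, and submodularity gives $\rho(D)\ge\sum_{i:\omega_i\in D}c_i$. Take expectations.\hfill$\square$

\subsection*{Proof of Lemma \ref{lem:noise}}

Let $\chi_j(\omega)$ be the indicator of $j\in T(\omega)$. We use three properties of $\Phi$:
\begin{align}
\Phi(g+1)&=\Phi(g)+S,\label{eq:p1}\\
\Phi(\min\{g,g'\})+\Phi(\max\{g,g'\})&\ge\Phi(g)+\Phi(g'),\label{eq:p2}\\
\Phi(g+\chi_j)&\ge\Phi(g)+n_j.\label{eq:p3}
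\end{align}
The first is immediate. The second is submodularity of $\rho$, applied to $\{g\le w\}$ and $\{g'\le w\}$ for each $w$. For the third, put $D_w=\{g\le w\}$ and $Z=\{\chi_j=0\}$, with $D_{-1}=\emptyset$. Then $\{g+\chi_j\le w\}=D_{w-1}\cup(D_w\cap Z)$, so
\[
\rho(\{g+\chi_j\le w\})\le\rho(D_{w-1})+\rho(D_w\cap Z)-\rho(D_{w-1}\cap Z).
\]
When we sum over $w\ge0$, the last two terms telescope to $\rho(Z)$. This gives $\Phi(g+\chi_j)\ge\Phi(g)+S-\rho(Z)$, and Lemma \ref{lem:rho}(a) yields \eqref{eq:p3}.

Write $P(I)=\E\Phi(g_h)$ and use induction on $|I|$. For $I=\emptyset$, the function $g_h$ is the constant $0$ or the constant $1$, with equal probability, so $P(\emptyset)=S/2$.

Let $j\notin I$, and let $h_0,h_1:2^I\to\{0,1\}$ be independent and uniform. Define $h'$ and $h''$ on $2^{I+j}$ by
\[
h'(\sigma)=h''(\sigma+j)=h_0(\sigma),\qquad h'(\sigma+j)=h''(\sigma)=h_1(\sigma)\qquad(\sigma\subseteq I).
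\]
Each of $h'$ and $h''$ is uniformly distributed. Since $|g_{h_0}-g_{h_1}|\le1$, the function $g_{h_0}+2\chi_j$ is at most $g_{h_1}+1$ where $\chi_j=0$, and at least $g_{h_1}+1$ where $\chi_j=1$. Hence
\[
\min\{g_{h_0}+2\chi_j,\ g_{h_1}+1\}=g_{h'},\qquad\max\{g_{h_0}+2\chi_j,\ g_{h_1}+1\}=g_{h''}+1.
\]
Applying \eqref{eq:p1}--\eqref{eq:p3} and taking expectations, we obtain $2P(I+j)+S\ge2P(I)+2n_j+S$. Thus $P(I+j)\ge P(I)+n_j$, which completes the induction.\hfill$\square$

\end{document}
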